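\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,enumitem,booktabs,bm}
\usepackage[a4paper]{geometry}
\usepackage[colorlinks=true]{hyperref}
\setlist{topsep=2pt}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newtheorem{fact}[theorem]{Fact}

\newcommand{\Hi}{\mathcal{H}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Id}{\operatorname{Id}}
\newcommand{\spa}{\operatorname{span}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\let\epsilon\varepsilon

\title{Stationary splitting methods:\\ Strong convergence, best approximation and minimal lifting}
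\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Graph splitting methods converge strongly, to an explicit projection, when they are applied to closed linear subspaces. We study what strong convergence requires beyond this case. We consider all methods that combine resolvents with fixed scalar coefficients and whose shadow sequences, in finite dimensions, reach a common solution from every starting point. For frugal projection methods of this type on $n\geq2$ sets we prove a dichotomy. Either strong convergence fails for the positive cone of $\ell^2$ and a closed linear subspace, or on every polyhedral problem the limit is the projection onto the intersection of a fixed linear function of the starting point. Frugal resolvent splittings, including all graph splitting methods, are of the first kind. Methods of the second kind store at least $n$ vectors ($n-1$ if the linear function is zero), and Dykstra's algorithm attains these bounds. Without frugality, every resolvent splitting in our class still fails to converge strongly on some smooth convex minimization problem.
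\end{abstract}

\section{Introduction}\label{sec:1}

Let $A_1,\ldots,A_n$ be maximally monotone operators on a real Hilbert space $\Hi$, with $n\geq2$, and consider the inclusion
\begin{equation}\tag{P}\label{eq:P}
0\in A_1(x)+\cdots+A_n(x).
\end{equation}
If each $A_i$ is the normal cone of a closed convex set $C_i$, its resolvent is the projector $P_{C_i}$ and \eqref{eq:P} becomes the feasibility problem
\begin{equation}\tag{F}\label{eq:F}
\text{find }x\in C:=C_1\cap\cdots\cap C_n.
\end{equation}

Many algorithms for these problems are \emph{stationary}: they store $d$ \emph{governing} vectors and update them through resolvents and linear combinations with fixed coefficients. The outputs of the resolvents are the \emph{shadows}, the number $d$ is the \emph{lifting}, and the method is \emph{frugal} if it calls each resolvent once per iteration. Examples are cyclic projections, the Douglas--Rachford algorithm \cite{LM}, the methods of Ryu \cite{Ryu} and of Malitsky and Tam \cite{MT}, and the graph splitting methods of Bredies, Chenchene and Naldi \cite{BCN}. Their general convergence theorems only assert weak convergence.

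When the sets are closed linear subspaces, Arag\'on-Artacho, Bauschke, Campoy and L\'opez-Pastor proved much more \cite[Theorem~4.8]{ABCL}. The shadows of every graph splitting method converge \emph{strongly}, and
\begin{equation}\label{eq:source}
x_i^k\to P_C\big(\bm\alpha^*\bm v^0/\norm{\bm\alpha}^2\big),
\end{equation}
where $\bm v^0$ is the starting point and $\bm\alpha\in\R^{n-1}$ is computed from the graphs.

For nonlinear problems, strong convergence has been refuted one algorithm at a time. G\"uler \cite{Guler} did so for the proximal point algorithm and Hundal \cite{Hundal} for alternating projections; see \cite{MR} for a shorter proof and \cite{BMR} for averaged projections. B\`ui and Combettes \cite{BuiC} treated Douglas--Rachford for monotone operators. More recently, B\`ui, Luo and Wang \cite{BLW} treated Douglas--Rachford for a subspace and a cone, and Bauschke and Tung \cite{BT} the Ces\`aro means of alternating projections. Yet some stationary methods always converge strongly. Dykstra's algorithm \cite{BD} can be written as
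\begin{equation}\label{eq:dykstra}
\left\{\begin{aligned}
x_1^k&=P_{C_1}(v_1^k), & v_1^{k+1}&=v_1^k+x_n^k-x_1^k,\\
x_i^k&=P_{C_i}(x_{i-1}^k+v_i^k),\quad & v_i^{k+1}&=v_i^k+x_{i-1}^k-x_i^k,\quad i=2,\ldots,n,
\end{aligned}\right.
\end{equation}
and its shadows converge in norm to $P_C(v_1^0+\cdots+v_n^0)$ whenever $C\neq\emptyset$. It stores $n$ vectors, where cyclic projections store one, and it solves a harder problem than \eqref{eq:F}. Could a better graph, or some other choice of coefficients, give strong convergence at a lower price?

We show that the answer is no. We work with arbitrary stationary methods whose shadows reach a common solution, from every starting point, in finite dimensions (Definition~\ref{def:conv}). No nonexpansiveness or Lyapunov function is assumed. Within this class we prove the following.
\begin{enumerate}[label=(\Alph*)]
\item \emph{Strong convergence forces best approximation.} A frugal projection method either fails to converge strongly for the positive cone of $\ell^2$ and $n-1$ copies of a closed subspace, or it obeys a formula of the form \eqref{eq:source} on all polyhedral problems (Theorems~\ref{th:hundal} and~\ref{th:main}). Every frugal resolvent splitting falls in the first case, whatever its lifting.
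\item \emph{Dykstra's algorithm has minimal lifting.} A strongly convergent frugal projection method stores at least $n$ vectors. The only exception is a method whose limit in the absence of constraints is always the origin, which needs $n-1$. Both bounds are attained (Theorem~\ref{th:main}).
\item \emph{More resolvent calls do not help for \eqref{eq:P}.} Every resolvent splitting, frugal or not, fails to converge strongly on some smooth convex minimization problem (Theorem~\ref{th:nonfrugal}).
\end{enumerate}

The proofs start from the vector $\bm\alpha$ of \cite{ABCL}. Every method in our class has an analogue of the point $\bm\alpha^*\bm v^k/\norm{\bm\alpha}^2$, namely the limit it would reach if the constraints were removed at time $k$. If the constraints can move this point, we drag it along a curve of infinite length. If they cannot, it acts as an anchor, and a determinant counts the vectors needed to keep it in place.

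The curve is the one used by Hundal \cite{Hundal}, and the device of adding pieces with rapidly decreasing weights goes back to Baillon \cite{Baillon} and G\"uler \cite{Guler}. The matrix description of splitting methods is taken from \cite{Ryu,MT}, and reading an algorithm as a linear system in feedback with its oracle is standard \cite{LRP}. The bound $d\geq n-1$ of \cite{Ryu,MT} concerns methods that solve \eqref{eq:P} for all monotone operators, so it does not apply to projection methods. Finally, the cone in \cite{Hundal,BLW} is built for the purpose, which led Borwein, Sims and Tam \cite{BST} to study standard cones such as ours. Our subspace has infinite codimension, and we make no claim about finite codimension.

Section~\ref{sec:2} fixes the class of methods, and Section~\ref{sec:3} studies their linear part. Results (A) and (B) are proved in Section~\ref{sec:4} and result (C) in Section~\ref{sec:5}. Section~\ref{sec:6} collects the conclusions and what remains open.

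\section{Preliminaries}\label{sec:2}

Elements of product spaces are written in bold, and $\bm1$ is the vector of ones. A real matrix $M$ is identified with $M\otimes\Id_\Hi$, and $M^*$ is its transpose. Arrows $\to$ denote convergence in norm, and $s_+:=\max\{s,0\}$. We refer to \cite{BC} for standard facts of convex analysis.

\subsection{Operators and sequences}

The resolvent $J_A:=(\Id+A)^{-1}$ of a maximally monotone operator is nonexpansive, and $x=J_A(y)$ if and only if $y-x\in A(x)$. The normal cone of a closed convex set $S$ at $x\in S$ is
\[
N_S(x):=\{a\in\Hi:\ip{a}{c-x}\leq0\text{ for all }c\in S\}.
\]
A \emph{polyhedron} is an intersection of finitely many closed halfspaces, the whole space included.

For a sequence $(w^k)$ of at most polynomial growth, its \emph{Abel mean} is
\[
\widehat w(s):=(1-s)\sum_{k\geq0}s^kw^k,\qquad 0\leq s<1.
\]
If $w^k\to w$, then $\widehat w(s)\to w$ as $s\uparrow1$.

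The next fact follows from the Jordan form, because a nontrivial linear combination of the $k$-th powers of distinct unimodular numbers does not tend to zero.

\begin{fact}\label{fact:jordan}
Let $M$ be a square matrix and let $Y$ be a matrix with the same number of columns.
\begin{enumerate}[label=(\roman*)]
\item If $YM^k\to0$, then $\norm{YM^k}=O(\zeta^k)$ for some $\zeta\in(0,1)$.
\item If $\norm{YM^k}$ is not bounded by a polynomial in $k$, then there are $\varrho>1$ and an integer $r\geq0$ such that $0<\limsup_k\norm{YM^k}/((k+1)^r\varrho^k)<\infty$.
\end{enumerate}
\end{fact}

\subsection{Stationary methods}

\begin{definition}\label{def:method}
A \emph{stationary method} with \emph{lifting} $d$ and $N$ resolvent calls is given by a map $\iota:\{1,\ldots,N\}\to\{1,\ldots,n\}$, stepsizes $\gamma_1,\ldots,\gamma_N>0$, matrices $B\in\R^{N\times d}$, $Q\in\R^{d\times d}$, $R\in\R^{d\times N}$, and a strictly lower triangular $L\in\R^{N\times N}$. These data depend neither on $\Hi$ nor on the operators. The \emph{run} from $\bm v^0\in\Hi^d$ is
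\begin{equation}\label{eq:method}
\bm y^k=B\bm v^k+L\bm x^k,\qquad x_e^k=J_{\gamma_eA_{\iota(e)}}(y_e^k)\quad(1\leq e\leq N),\qquad \bm v^{k+1}=Q\bm v^k+R\bm x^k.
\end{equation}
The run \emph{has limit} $p$ if $x_e^k\to p$ for every $e$. The method is \emph{frugal} if $N=n$ and $\iota$ is the identity.
\end{definition}

Since $L$ is strictly lower triangular, the shadows $x_e^k$ are computed one after another, and they are Lipschitz functions of $\bm v^k$.

\begin{definition}\label{def:conv}
\leavevmode
\begin{enumerate}[label=(\roman*)]
\item A \emph{resolvent splitting} is a stationary method with the following property. If $\dim\Hi<\infty$, the $A_i$ are subdifferentials of proper lower semicontinuous convex functions, and \eqref{eq:P} is solvable, then every run has a limit, and this limit solves \eqref{eq:P}.
\item A \emph{frugal projection method} is a frugal stationary method, applied with $A_i=N_{C_i}$, with the following property. If $\dim\Hi<\infty$ and the $C_i$ are polyhedra with $C\neq\emptyset$, then every run has a limit.
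\item A frugal projection method is \emph{strongly convergent} if every run has a limit for every $\Hi$ and all closed convex sets with $C\neq\emptyset$.
\end{enumerate}
\end{definition}

In (ii) and (iii) the limit necessarily lies in $C$. Every frugal resolvent splitting is a frugal projection method. Asking the shadows to share their limit agrees with the fixed-point formalism of \cite{Ryu,MT}, in which all shadows of a frugal splitting coincide at a fixed point \cite[Proposition~3.2]{MT}.

\begin{example}[Graph splitting methods]\label{ex:graph}
Let $G$ be a connected graph on $\{1,\ldots,n\}$ whose edges $(h,i)\in\mathcal E$ satisfy $h<i$, and let $d_i$ be its degrees. Let $ZZ^*$, with $Z\in\R^{n\times(n-1)}$, be the Laplacian of a connected spanning subgraph, and let $\theta\in(0,2)$. The method
\begin{equation}\label{eq:graph}
x_i^k=J_{\frac1{d_i}A_i}\Big(\frac1{d_i}(Z\bm v^k)_i+\frac2{d_i}\sum_{(h,i)\in\mathcal E}x_h^k\Big),\qquad \bm v^{k+1}=\bm v^k-\theta Z^*\bm x^k
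\end{equation}
is a frugal resolvent splitting. Indeed, its shadows converge weakly to a common solution of \eqref{eq:P} whenever one exists \cite{BCN}. The vector $\bm\alpha$ in \eqref{eq:source} is the unique solution of $Z\bm\alpha=\bm\delta$, where $\delta_i$ is the out-degree minus the in-degree of node $i$ \cite[Proposition~3.9]{ABCL}.
\end{example}

\subsection{Hundal's curve}\label{sec:curve}

Let $(e_q)_{q\geq1}$ be the standard basis of $\ell^2$, and let $\ell^2_+$ be the cone of nonnegative sequences. We discretize the chain of quarter circles joining $e_1,e_2,e_3,\ldots$ Given $\eta\in(0,1)$, choose integers $M_q\geq4$ with $\sum_q\pi^2/(2M_q)\leq\eta$. Enumerate the pairs $(q,h)$ with $1\leq h\leq M_q$ lexicographically by $r=1,2,\ldots$ For the $r$-th pair put $q(r):=q$, $\Delta_r:=\pi/(2M_q)$, $\phi_r:=h\Delta_r$, and
\[
w_r:=\cos\phi_r\,e_q+\sin\phi_r\,e_{q+1},\qquad t_r:=-\sin\phi_r\,e_q+\cos\phi_r\,e_{q+1}.
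\]
Set also $w_0:=e_1$ and $q(0):=0$. Then
\begin{equation}\label{eq:curve}
\Delta_r\leq\frac\pi8,\qquad 2\sum_{r\geq1}\Delta_r^2\leq\eta,\qquad w_{r-1}=\cos\Delta_r\,w_r-\sin\Delta_r\,t_r.
\end{equation}
Define the decreasing cones
\[
S_r:=\{\xi\in\ell^2_+:\ip{t_l}{\xi}\geq0\text{ for }1\leq l\leq r\},\qquad r\geq0.
\]
The last constraint in block $q$ reads $\xi_q\leq0$. Hence, for $r\geq1$ and $q=q(r)$, a vector $\xi\geq0$ lies in $S_r$ exactly when $\xi_1=\cdots=\xi_{q-1}=0$ and $(\xi_q,\xi_{q+1})$ belongs to the sector of polar angles $[\phi_r,\pi/2]$. In particular, $w_r\in S_r$. A planar rotation by an angle of at most $\Delta_{r+1}$ gives the following.

\begin{fact}\label{fact:rotate}
If $r\geq0$ and $\xi\in S_r\cap\spa\{e_1,\ldots,e_{q(r)+1}\}$, then there is $\xi'\in S_{r+1}$ with $\norm{\xi'-\xi}\leq\Delta_{r+1}\norm\xi$.
\end{fact}

\section{On the linear part of a stationary method}\label{sec:3}

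Put $\bm a^k:=\bm y^k-\bm x^k$ and
\[
D:=(I-L)^{-1},\qquad X:=DB,\qquad F:=Q+RX.
\]
Then \eqref{eq:method} is equivalent to the linear system
\begin{equation}\label{eq:linear}
\bm x^k=X\bm v^k-D\bm a^k,\qquad \bm v^{k+1}=F\bm v^k-RD\bm a^k,
\end{equation}
together with the inclusions $a_e^k\in\gamma_eA_{\iota(e)}(x_e^k)$. Solving \eqref{eq:linear} yields
\begin{equation}\label{eq:conv}
\bm x^k=XF^k\bm v^0-\sum_{l=0}^kW_{k-l}\,\bm a^l,\qquad W_0:=D,\quad W_k:=XF^{k-1}RD\ \ (k\geq1).
\end{equation}

\subsection{The drift vector}

\begin{lemma}\label{lem:drift}
For a resolvent splitting or a frugal projection method, there are $\bm\lambda\in\R^d$, $\bm\beta\in\R^N$ and $\zeta\in(0,1)$ such that
\[
XF^k=\bm1\bm\lambda^*+O(\zeta^k),\qquad W_k=\bm1\bm\beta^*+O(\zeta^k),\qquad\bm\lambda^*F=\bm\lambda^*.
\]
Along any solution of \eqref{eq:linear}, the point $m^k:=\bm\lambda^*\bm v^k\in\Hi$ satisfies
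\begin{align}
m^{k+1}&=m^k-\bm\beta^*\bm a^k,\label{eq:m}\\
\bm x^k-\bm1m^k&=(XF^k-\bm1\bm\lambda^*)\bm v^0-D\bm a^k-\sum_{l<k}(W_{k-l}-\bm1\bm\beta^*)\bm a^l.\label{eq:dev}
\end{align}
\end{lemma}

\begin{proof}
Take $\Hi=\R$ and $A_i=0=N_\R$ for all $i$. Then $\bm x^k=XF^k\bm v^0$ converges to a multiple of $\bm1$ for every $\bm v^0$, so $XF^k\to\bm1\bm\lambda^*$ for some $\bm\lambda$. Multiplying by $F$ on the right gives $\bm\lambda^*F=\bm\lambda^*$. Thus $XF^k-\bm1\bm\lambda^*=(X-\bm1\bm\lambda^*)F^k$, which decays geometrically by Fact~\ref{fact:jordan}(i). With $\bm\beta^*:=\bm\lambda^*RD$, the remaining claims follow from \eqref{eq:linear} and \eqref{eq:conv}.
\end{proof}

\begin{definition}
We call $\bm\beta$ the \emph{drift vector}. The method is \emph{anchored} if $\bm\beta=0$, and \emph{drifting} otherwise.
\end{definition}

\begin{proposition}[Resolvent splittings drift]\label{prop:sigma}
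For a resolvent splitting and every $j\in\{1,\ldots,n\}$, one has
\[
\sigma_j:=\sum_{\iota(e)=j}\beta_e\gamma_e>0.
\]
In particular, a frugal resolvent splitting has $\beta_j>0$ for all $j$.
\end{proposition}

\begin{proof}
Solve \eqref{eq:linear} in $\Hi=\R$ from $\bm v^0=0$, with $a_e^k=-\gamma_e$ if $\iota(e)=j$ and $a_e^k=0$ otherwise. By \eqref{eq:m} and \eqref{eq:dev}, $x_e^k=k\sigma_j+O(1)$. If $\sigma_j\leq0$, there is $T$ with $x_e^k\leq T-1$ for all $e$ and $k$. Let $A_j$ be the subdifferential of $x\mapsto(T-x)_+$, and let $A_i=0$ for $i\neq j$. Then $a_e^k\in\gamma_eA_{\iota(e)}(x_e^k)$, so our solution is a run. It stays away from the solution set $[T,\infty)$, a contradiction.
\end{proof}

\subsection{The transfer function}

For the rest of this section we fix a frugal projection method, and we write
\[
W(s):=\sum_{k\geq0}s^kW_k,\qquad 0\leq s<1.
\]
The sequence $(\bm a^k)$ may be unbounded, but it cannot grow fast.

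\begin{lemma}\label{lem:growth}
If a run has a limit, then $(\bm a^k)$ has at most polynomial growth, and
\begin{equation}\label{eq:abel}
\widehat{\bm x}(s)=\bm1m^0+o(1)-W(s)\widehat{\bm a}(s)\qquad\text{as }s\uparrow1.
\end{equation}
If moreover $\bm v^0=0$, then $\widehat{\bm x}(s)=-W(s)\widehat{\bm a}(s)$ for all $s\in[0,1)$.
\end{lemma}

\begin{proof}
By \eqref{eq:method}, every run satisfies
\begin{equation}\label{eq:y}
\bm y^k=BQ^k\bm v^0+\sum_{l<k}BQ^{k-1-l}R\bm x^l+L\bm x^k.
\end{equation}
We claim that $\norm{BQ^k}$ is bounded by a polynomial. Otherwise, Fact~\ref{fact:jordan}(ii) provides $g_k=(k+1)^r\varrho^k$ with $\varrho>1$ such that $\norm{BQ^k}=O(g_k)$ and $\limsup_k|(BQ^k)_{jh}|/g_k>0$ for some entry $(j,h)$. Take $\Hi=\R$, $C_j=[-1,1]$ and $C_i=\{0\}$ for $i\neq j$. Let $\bm v^0$ be $T$ times the $h$-th unit vector. Since $\norm{\bm x^l}\leq1$ and $\sum_{l<k}g_l=O(g_k)$, the last two terms of \eqref{eq:y} are $O(g_k)$ with a constant independent of $T$. For large $T$ the sequence $(y_j^k)$ is therefore unbounded, and $|x_j^k|=1$ infinitely often. This is impossible, because $n\geq2$ gives $C=\{0\}$.

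The claim and \eqref{eq:y} show that $(\bm y^k)$ and $(\bm a^k)$ grow at most polynomially whenever $(\bm x^k)$ is bounded. Both identities now follow by taking Abel means in \eqref{eq:conv}.
\end{proof}

\begin{lemma}\label{lem:columns}
For all $i$ and $j$, one has $W_{jj}(s)>0$ on $[0,1)$ and $W_{ij}(s)/W_{jj}(s)\to1$ as $s\uparrow1$. Consequently, $\beta_j=\lim_{s\uparrow1}(1-s)W_{jj}(s)\geq0$.
\end{lemma}

\begin{proof}
Take $\Hi=\R$, $C_j=\{1\}$, $C_i=\R$ for $i\neq j$, and $\bm v^0=0$. The run has limit $1$, and $a_i^k=0$ for $i\neq j$. By Lemma~\ref{lem:growth}, $\widehat x_i(s)=-W_{ij}(s)\widehat a_j(s)$ for every $i$. As $\widehat x_j\equiv1$, the continuous function $W_{jj}$ has no zero in $[0,1)$. It is positive because $W_{jj}(0)=D_{jj}=1$. Finally, $W_{ij}(s)/W_{jj}(s)=\widehat x_i(s)\to1$.
\end{proof}

\section{The case of frugal projection methods}\label{sec:4}

We continue with a fixed frugal projection method and analyze the two cases $\bm\beta\neq0$ and $\bm\beta=0$.

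\subsection{Drifting methods}

By Lemma~\ref{lem:columns}, a drifting method has $\beta_j>0$ for some $j$. The next property serves as a substitute for Fej\'er monotonicity.

\begin{lemma}\label{lem:monotone}
Suppose that $\beta_j>0$, that $C_j=K$ is a closed convex cone, and that $C_i=U$ is a closed linear subspace for $i\neq j$. If a run has limit $p$, then for every $c\in K\cap U$ the sequence $\ip{m^k}{c}$ is nondecreasing and converges to $\ip pc$.
\end{lemma}

\begin{proof}
We have $\ip{a_i^k}{c}=0$ for $i\neq j$. Also $b_k:=-\ip{a_j^k}{c}\geq0$, because $x_j^k+c\in K$. By \eqref{eq:m},
\[
\ip{m^k}{c}=\ip{m^0}{c}+\beta_j\sum_{l<k}b_l.
\]
On the other hand, row $j$ of \eqref{eq:abel} gives
\[
\ip{\widehat x_j(s)}{c}=\ip{m^0}{c}+o(1)+(1-s)W_{jj}(s)\sum_{l\geq0}s^lb_l.
\]
As $s\uparrow1$, the left side tends to $\ip pc$ and $(1-s)W_{jj}(s)\to\beta_j>0$. Monotone convergence shows that $\sum_lb_l<\infty$ and $\ip pc=\ip{m^0}{c}+\beta_j\sum_lb_l$.
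\end{proof}

\begin{theorem}[Failure of strong convergence]\label{th:hundal}
Consider a frugal projection method with $\beta_j>0$. Let $\eta\in(0,1)$, and let $\bm u\in\R^d$ satisfy $\bm\lambda^*\bm u=1$. Then the following hold.
\begin{enumerate}[label=(\roman*)]
\item There is a closed linear subspace $U\subseteq\ell^2$ with $U\cap\ell^2_+=\{0\}$ and the following property. For $C_j=\ell^2_+$, $C_i=U$ $(i\neq j)$ and $\bm v^0=\bm ue_1$, one has $\limsup_k\norm{x_i^k}\geq1-\eta$ for every $i$, and neither $(x_i^k)$ nor its Ces\`aro means converge in norm.
\item There is a finite-dimensional polyhedral problem with a run for which $P_C(m^0)=0$, while the limit has norm at least $1-\eta$.
\end{enumerate}
\end{theorem}

Such a vector $\bm u$ exists because $\bm\beta\neq0$ implies $\bm\lambda\neq0$.

\begin{proof}
Interlacing coordinates, we identify $\ell^2$ with $\Hi=\ell^2\times\ell^2$, its positive cone with $K=\ell^2_+\times\ell^2_+$, and its first basis vector with $m^0=(e_1,0)$. We use the notation of Section~\ref{sec:curve}. For numbers $0<\epsilon_l\leq2^{-l}$ to be chosen, put
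\[
\Gamma_r\xi:=\sum_{l\leq r}\epsilon_l\ip{t_l}{\xi}e_l,\qquad U_r:=\{(\xi,\Gamma_r\xi):\xi\in\ell^2\},\qquad r=0,1,\ldots,\infty.
\]
Then $\norm{\Gamma_r}\leq1$ and $K\cap U_r=\{(\xi,\Gamma_r\xi):\xi\in S_r\}$, where $S_\infty:=\bigcap_rS_r=\{0\}$. We call \emph{run $r$} the run from $\bm v^0$ for the sets $K$ and $U_r$, and we will take $U:=U_\infty$.

The projector onto the graph of a bounded operator $\Gamma$ sends $(\xi,\chi)$ to $(\psi,\Gamma\psi)$, where $\psi=(\Id+\Gamma^*\Gamma)^{-1}(\xi+\Gamma^*\chi)$. This has two consequences. First, each iterate depends continuously on $\Gamma$ in the operator norm. Second, for finite $r$ the space
\[
\Hi_r:=\spa\{e_1,\ldots,e_{q(r)+1}\}\times\spa\{e_1,\ldots,e_r\}
\]
is invariant under $P_{U_r}$, as it is under $P_K$. So run $r$ is a run for polyhedra in $\Hi_r$, and it has a limit
\[
p_r=(\xi^{(r)},\Gamma_r\xi^{(r)})\in K\cap U_r\cap\Hi_r.
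\]
Lemma~\ref{lem:monotone} with $c=m^0$ gives $\norm{p_0}\geq1$.

\emph{Step 1: One more constraint costs little norm.} Suppose that $\epsilon_1,\ldots,\epsilon_r$ are fixed and $p_r\neq0$, and write $\Delta=\Delta_{r+1}$. We show that
\begin{equation}\label{eq:step}
\norm{p_{r+1}}>(1-2\Delta^2)\norm{p_r}\qquad\text{for all sufficiently small }\epsilon_{r+1}>0.
\end{equation}
Apply Fact~\ref{fact:rotate} to $\xi^{(r)}$ to obtain $\xi'\in S_{r+1}\subseteq S_r$, and let $c:=(\xi',\Gamma_r\xi')\in K\cap U_r$. Then $\norm{c-p_r}\leq\sqrt2\Delta\norm{p_r}<\norm{p_r}$. Hence $\ip{p_r}{c}>0$, and the distance from $p_r$ to the line $\R c$ is at most $\sqrt2\Delta\norm{p_r}$. Therefore
\[
\frac{\ip{p_r}{c}}{\norm c}\geq\sqrt{1-2\Delta^2}\,\norm{p_r}>(1-2\Delta^2)\norm{p_r}.
\]
By Lemma~\ref{lem:monotone}, there is an index $k$ such that, in run $r$,
\[
\frac{\ip{m^k}{c}}{\norm c}>(1-2\Delta^2)\norm{p_r}.
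\]
For small $\epsilon_{r+1}$, continuity preserves this strict inequality when we pass to run $r+1$ and replace $c$ by $c':=(\xi',\Gamma_{r+1}\xi')$. Since $c'\in K\cap U_{r+1}$, Lemma~\ref{lem:monotone} applied to run $r+1$ gives $\ip{p_{r+1}}{c'}\geq\ip{m^k}{c'}$. This proves \eqref{eq:step}.

\emph{Step 2: Choice of the weights.} Once $\epsilon_1,\ldots,\epsilon_r$ are fixed, choose $k_r\geq r$ such that, in run $r$, all shadows and all their Ces\`aro means at time $k_r$ lie within $2^{-r}$ of $p_r$. Next choose $\omega_r\in(0,1]$ such that they lie within $2^{1-r}$ of $p_r$ when $\Gamma_r$ is replaced by any $\Gamma$ with $\norm{\Gamma-\Gamma_r}\leq\omega_r$. Finally, choose
\[
0<\epsilon_{r+1}\leq2^{-r-1}\min\{\omega_0,\ldots,\omega_r\}
\]
so that \eqref{eq:step} holds. By \eqref{eq:curve},
\[
\norm{p_r}\geq\prod_{l\geq1}(1-2\Delta_l^2)\geq1-\eta\qquad\text{for all }r.
\]

\emph{Step 3: Conclusion.} We have $\norm{\Gamma_\infty-\Gamma_r}\leq\sum_{l>r}\epsilon_l\leq\omega_r$. Thus $\norm{x_i^{k_r}-p_r}\leq2^{1-r}$ in run $\infty$, and likewise for the Ces\`aro means. This gives the bound on the upper limit. If one of these sequences converged in norm, so would $(p_r)$. The first $q(r)-1$ coordinates of $\xi^{(r)}$ vanish, so we would get $\xi^{(r)}\to0$ and $\norm{p_r}\leq\sqrt2\norm{\xi^{(r)}}\to0$. This contradiction proves (i).

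For (ii), take run $r=M_1$ in $\Hi_r$. Every $\xi\in S_r$ has $\xi_1=0$. Hence $m^0$ is orthogonal to the cone $C$, and $P_C(m^0)=0$.
\end{proof}

\subsection{Anchored methods}

Suppose now that $\bm\beta=0$. Then $m^k=m^0$ for all $k$, and $W_k=O(\zeta^k)$. So $W$ is analytic on a neighborhood of $[0,1]$, and Lemma~\ref{lem:columns} gives
\begin{equation}\label{eq:rankone}
W(1)=\bm1\bm\kappa^*,\qquad\text{where }\kappa_j:=W_{jj}(1)\geq0.
\end{equation}

\begin{theorem}[Limit of an anchored method]\label{th:anchor}
Apply an anchored frugal projection method to closed convex sets in $\Hi$ with $C\neq\emptyset$.
\begin{enumerate}[label=(\roman*)]
\item Suppose that the run has a limit $p$. Then $p=P_C(\bm\lambda^*\bm v^0)$ in each of the following cases:
\begin{enumerate}[label=(\alph*)]
\item each $C_i$ is a polyhedron or a closed affine subspace;
\item the sequence $(\bm v^k)$ is bounded;
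\item $C$ has nonempty interior.
\end{enumerate}
\item If $(\bm v^k)$ is bounded and $\bm v^{k+1}-\bm v^k\to0$, then all shadows converge strongly to $P_C(\bm\lambda^*\bm v^0)$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i): The first row of \eqref{eq:abel} reads
\begin{equation}\label{eq:row}
m^0-p=\lim_{s\uparrow1}\sum_{j=1}^nW_{1j}(s)\,\widehat a_j(s).
\end{equation}
Near $s=1$ the coefficients $W_{1j}(s)$ are bounded, and they are positive by Lemma~\ref{lem:columns}. Put $b_j^k:=\ip{a_j^k}{x_j^k-p}\geq0$. For $c\in C$ we have $\ip{a_j^k}{c-p}\leq b_j^k$, so
\[
\ip{m^0-p}{c-p}\leq\Lambda:=\limsup_{s\uparrow1}\sum_{j=1}^nW_{1j}(s)\,\widehat b_j(s).
\]
As $p\in C$, it suffices to prove that $\Lambda\leq0$.

In case (a), $N_{C_j}(x_j^k)\subseteq N_{C_j}(p)$ for large $k$, and then $b_j^k=0$. In case (b), $(\bm a^k)$ is bounded and $b_j^k\to0$. In both cases $\Lambda=0$.

In case (c), let $C$ contain the closed ball of center $c_0$ and radius $2\varrho>0$. For large $k$,
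\[
2\varrho\norm{a_j^k}\leq\ip{a_j^k}{x_j^k-c_0}\leq\ip{a_j^k}{p-c_0}+\varrho\norm{a_j^k}.
\]
Given $\epsilon>0$, it follows that $b_j^k\leq\norm{a_j^k}\norm{x_j^k-p}\leq\epsilon\ip{a_j^k}{p-c_0}$ for all but finitely many $k$. The exceptional terms contribute $O(1-s)$ to the Abel means. Hence \eqref{eq:row} gives $\Lambda\leq\epsilon\ip{m^0-p}{p-c_0}$, and we let $\epsilon\downarrow0$.

(ii): The sequences $(\bm x^k)$ and $(\bm a^k)$ are bounded, and $\bm a^{k+1}-\bm a^k\to0$. Since $(W_k)$ is absolutely summable, \eqref{eq:conv} and \eqref{eq:rankone} yield
\[
x_i^k=m^0-\sum_j\kappa_ja_j^k+o(1)\qquad\text{for every }i.
\]
In particular $x_i^k-x_1^k\to0$, so all weak cluster points of $(x_1^k)$ lie in $C$. With $c:=P_C(m^0)$,
\[
\ip{m^0-x_1^k}{x_1^k-c}=\sum_j\kappa_j\ip{a_j^k}{x_j^k-c}+o(1)\geq o(1).
\]
Thus $\norm{x_1^k-c}^2\leq\ip{m^0-c}{x_1^k-c}+o(1)$. The upper limit of the right side is nonpositive, because $m^0-c\in N_C(c)$.
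\end{proof}

\subsection{Minimal lifting}

\begin{proposition}\label{prop:lifting}
An anchored frugal projection method has $d\geq n-1$. If $\bm\lambda\neq0$, then $d\geq n$.
\end{proposition}

\begin{proof}
For small $s$ we have $W(s)=(I+sX(I-sF)^{-1}R)D$. Since $\det D=1$ and $F-RX=Q$, Sylvester's determinant identity gives
\[
\det(I-sQ)=\det(I-sF)\,\det W(s).
\]
By analyticity this also holds near $s=1$. Subtract the first row of $W(s)$ from the other rows. By \eqref{eq:rankone}, the resulting $n-1$ rows vanish at $s=1$, so $\det W$ has a zero of order at least $n-1$ there. If $\bm\lambda\neq0$, then $\det(I-sF)$ vanishes at $s=1$ as well, because $\bm\lambda^*F=\bm\lambda^*$. It remains to note that $\det(I-sQ)$ is a nonzero polynomial of degree at most $d$.
\end{proof}

The bounds are attained by Dykstra's algorithm. The next fact is due to Boyle and Dykstra \cite{BD}, who start from $v_2^0=\cdots=v_n^0=0$. We include their argument because we need arbitrary starting points.

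\begin{fact}\label{fact:dykstra}
If the $C_i$ are closed and convex with $C\neq\emptyset$, then the shadows in \eqref{eq:dykstra} converge strongly to $P_C(m)$, where $m:=v_1^0+\cdots+v_n^0$.
\end{fact}

\begin{proof}
For $t=kn+i$ write $z_t:=x_i^k$ and $b_t:=a_i^k$. From \eqref{eq:dykstra},
\[
z_t+b_t=z_{t-1}+b_{t-n}\quad(t>n),\qquad m=z_t+\sum_{t-n<l\leq t}b_l\quad(t\geq n).
\]
Let $c:=P_C(m)$ and
\[
\Phi_t:=\tfrac12\norm{z_t-c}^2+\sum_{t-n<l\leq t}\ip{b_l}{z_l-c}\geq\tfrac12\norm{z_t-c}^2.
\]
The first identity gives, for $t>n$,
\[
\Phi_{t-1}-\Phi_t=\tfrac12\norm{z_{t-1}-z_t}^2+\ip{b_{t-n}}{z_{t-n}-z_t}\geq\tfrac12\norm{z_{t-1}-z_t}^2.
\]
So $(z_t)$ is bounded with square-summable increments, and its weak cluster points lie in $C$. The first identity and the Cauchy--Schwarz inequality give $\norm{b_t}=O(\sqrt t)$. The numbers $\omega_t:=\max_{t-n<l\leq t}\norm{z_l-z_t}$ are square-summable, so $\liminf_t\sqrt t\,\omega_t=0$. By the second identity,
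\[
\Phi_t=\ip{m-c}{z_t-c}-\tfrac12\norm{z_t-c}^2+O(\sqrt t\,\omega_t).
\]
Hence $\liminf_t\Phi_t\leq0$. As $(\Phi_t)$ is nonincreasing, $z_t\to c$.
\end{proof}

\subsection{Algorithmic consequences}

We can now state the main result. Recall that $\bm\lambda=0$ means that the method returns the origin from every starting point when all the sets equal $\Hi$.

\begin{theorem}[Strong convergence and best approximation]\label{th:main}
For a frugal projection method on $n\geq2$ sets, in the sense of Definition~\ref{def:conv}, the following are equivalent:
\begin{enumerate}[label=(\alph*)]
\item the method is anchored;
\item there is $\bm\lambda'\in\R^d$ such that, on every consistent finite-dimensional polyhedral problem, every run has limit $P_C(\bm\lambda'^*\bm v^0)$.
\end{enumerate}
Every strongly convergent frugal projection method has these properties. The least lifting of a strongly convergent frugal projection method is $n$ among those with $\bm\lambda\neq0$, and $n-1$ among those with $\bm\lambda=0$. The same holds for methods satisfying (b).
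\end{theorem}

\begin{proof}
Theorem~\ref{th:anchor}(i) shows that (a) implies (b). If (b) holds, then $\bm\lambda'=\bm\lambda$, as one sees by taking all $C_i=\R$. Lemma~\ref{lem:columns} and Theorem~\ref{th:hundal}(ii) then exclude $\bm\beta\neq0$. Likewise, Theorem~\ref{th:hundal}(i) excludes $\bm\beta\neq0$ for a strongly convergent method.

The lower bounds follow from Proposition~\ref{prop:lifting}. By Fact~\ref{fact:dykstra}, the method \eqref{eq:dykstra} is strongly convergent, with lifting $n$ and $\bm\lambda=\bm1$. It preserves $v_1+\cdots+v_n$. Substituting $v_1=-(v_2+\cdots+v_n)$ therefore gives a method with lifting $n-1$ that always converges strongly to $P_C(0)$.
\end{proof}

\begin{corollary}[Frugal resolvent splittings]\label{cor:graph}
The conclusions of Theorem~\ref{th:hundal} hold for every frugal resolvent splitting and every position $j$ of the cone. In particular, for each method \eqref{eq:graph} and each $j$ there is a closed linear subspace $U$ such that, for $C_j=\ell^2_+$, $C_i=U$ $(i\neq j)$ and $\bm v^0=\bm\alpha e_1$, all shadows converge weakly to $0$ and none converges strongly.
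\end{corollary}

\begin{proof}
Apply Proposition~\ref{prop:sigma}. For \eqref{eq:graph}, formula \eqref{eq:source} gives $\bm\lambda=\bm\alpha/\norm{\bm\alpha}^2$, so we may take $\bm u=\bm\alpha$. Weak convergence was recalled in Example~\ref{ex:graph}.
\end{proof}

Thus replacing any one of the subspaces by a positive cone can destroy both conclusions of \eqref{eq:source}, for every graph. For the governing sequence there is no positive alternative at all.

\begin{corollary}[Governing sequences]\label{cor:governing}
Every frugal projection method has a run, on closed convex sets with $C\neq\emptyset$, whose governing sequence does not converge in norm. A strongly convergent one has such a run in $\R^2$ with an unbounded governing sequence.
\end{corollary}

\begin{proof}
For a drifting method, use Theorem~\ref{th:hundal}(i) and the continuity of $\bm v^k\mapsto\bm x^k$. For an anchored method, let $C_1$ and $C_2$ be the closed unit discs centered at $(1,1)$ and $(1,-1)$, let the other sets be $\R^2$, and let $\bm v^0=0$. Then $C=\{p\}$ with $p=(1,0)$.

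Suppose that $(\bm v^k)$ is bounded and that the run has limit $p$. Each $a_j^k$ is then zero or a bounded multiple of a unit normal that becomes vertical, so its first coordinate tends to zero. This contradicts \eqref{eq:row}, since $m^0-p=(-1,0)$. The second assertion follows. So does the first, because convergence of $(\bm v^k)$ would give the run a limit by Theorem~\ref{th:anchor}(ii).
\end{proof}

\begin{remark}
Stationarity cannot be dropped from Theorem~\ref{th:main}. Halpern's method applied to $P_{C_n}\cdots P_{C_1}$ has varying coefficients, stores two vectors and converges strongly \cite[Chapter~30]{BC}.
\end{remark}

\subsection{Specific algorithms}

In practice, $\bm\lambda$ is read from the limit without constraints, and $\bm\beta$ from \eqref{eq:m}. For the method \eqref{eq:graph}, the identity $\bm1^*Z=0$ gives $\sum_id_ia_i^k=\bm\delta^*\bm x^k$. Since $Z\bm\alpha=\bm\delta$, we obtain
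\[
\bm\alpha^*\bm v^{k+1}=\bm\alpha^*\bm v^k-\theta\sum_{i=1}^nd_ia_i^k,\qquad\text{and so}\qquad\beta_i=\frac{\theta d_i}{\norm{\bm\alpha}^2}.
\]
Table~\ref{tab} compares this with other classical methods.

\begin{table}[ht]
\centering\small
\begin{tabular}{lcccc}
\toprule
Algorithm & Lifting & $\bm\lambda$ & $\beta_i$ & Strongly convergent\\
\midrule
Cyclic projections & $1$ & $1$ & $1$ & No\\
Averaged projections & $1$ & $1$ & $1/n$ & No\\
Douglas--Rachford ($n=2$) & $1$ & $1$ & $\theta$ & No\\
Graph splitting \eqref{eq:graph} & $n-1$ & $\bm\alpha/\norm{\bm\alpha}^2$ & $\theta d_i/\norm{\bm\alpha}^2$ & No\\
Dykstra \eqref{eq:dykstra} & $n$ & $\bm1$ & $0$ & Yes\\
Dykstra with $m=0$ & $n-1$ & $0$ & $0$ & Yes\\
\bottomrule
\end{tabular}
\caption{Drift vectors of some frugal projection methods}\label{tab}
\end{table}

\section{The case of general resolvent splittings}\label{sec:5}

We now fix a resolvent splitting, not necessarily frugal, and an index $j$. We take $A_i=0$ for $i\neq j$, and write $\sigma:=\sigma_j>0$ for the constant in Proposition~\ref{prop:sigma}. The individual entries $\beta_e$ with $\iota(e)=j$ are no longer known to be nonnegative, so the argument of Lemma~\ref{lem:monotone} is unavailable. Instead, we show that on a very flat function the method follows gradient descent with step $\sigma$.

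\subsection{Following a segment}

For a solution of \eqref{eq:linear} with $\bm v^0=0$, put
\[
h_k:=\max_e\norm{x_e^k-m^k},\qquad\tau_k:=\sum_{l<k}\zeta^{k-l}\norm{\bm a^l}.
\]
In this subsection the constants in $O(\cdot)$ depend only on the method. By \eqref{eq:dev},
\begin{equation}\label{eq:tau}
h_k=O(\norm{\bm a^k}+\tau_k),\qquad\tau_{k+1}=\zeta(\tau_k+\norm{\bm a^k}).
\end{equation}

\begin{lemma}\label{lem:segment}
There are $\bar\epsilon,c_1>0$, depending only on the method, with the following property. Let $\epsilon\leq\bar\epsilon$, $\epsilon'\in[0,\epsilon]$ and $\epsilon''\in(0,\epsilon]$. Let $\nu,\nu'$ be unit vectors with $\ip{\nu}{\nu'}\geq0$. Let $p,b,b'\in\Hi$ satisfy $\ip{\nu}{b-p}\leq0$ and $b'\in p+(0,1]\nu'$, and define
\[
g(x):=\frac{\epsilon'}2\ip{\nu}{b-x}_+^2+\frac{\epsilon''}2\ip{\nu'}{b'-x}_+^2.
\]
Consider a solution of \eqref{eq:linear} with $\bm v^0=0$ that is a run for $A_j=\nabla g$ from time $k_0$ on. Suppose that $\norm{m^{k_0}-p}\leq\epsilon$ and $\tau_{k_0}\leq\epsilon$. Then every $x_e^k$ with $k\geq k_0$ lies within $c_1\epsilon$ of the segment $[p,b']$, and $\limsup_k\norm{x_e^k-b'}\leq c_1\epsilon$.
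\end{lemma}

\begin{proof}
We take $\bar\epsilon\leq\min\{1,1/\sigma\}$. The convex function $g$ has a $2\epsilon$-Lipschitz gradient, so $\Id-\sigma\nabla g$ is nonexpansive. On $[p,b']$ we have $\nabla g(x)=\epsilon''(x-b')$. Hence the sequence defined by $z^{k_0}:=p$ and $z^{k+1}:=z^k-\sigma\nabla g(z^k)$ stays in $[p,b']$ and converges to $b'$.

For $k\geq k_0$, the Lipschitz bound and \eqref{eq:m} give
\begin{equation}\label{eq:gd}
\norm{\bm a^k}=O\big(\norm{\nabla g(m^k)}+\epsilon h_k\big),\qquad m^{k+1}=m^k-\sigma\nabla g(m^k)+O(\epsilon h_k).
\end{equation}
Fix $k_1\geq k_0$, and set
\[
\Sigma:=\sum_{k=k_0}^{k_1}\norm{\nabla g(m^k)},\qquad H:=\sum_{k=k_0}^{k_1}h_k.
\]
Summing \eqref{eq:tau} and using \eqref{eq:gd} gives $H=O(\epsilon+\Sigma+\epsilon H)$. So $H=O(1+\Sigma)$ if $\bar\epsilon$ is small. By nonexpansiveness,
\begin{equation}\label{eq:track}
\norm{m^k-z^k}=O\big(\epsilon(1+\Sigma)\big)\qquad\text{for }k_0\leq k\leq k_1+1.
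\end{equation}
The vector $-\nabla g$ is a nonnegative combination of $\nu$ and $\nu'$, and $\ip{\nu}{\nu'}\geq0$. Hence $\norm{\nabla g}\leq\ip{-\nabla g}{\nu+\nu'}$. Summing the recursion in \eqref{eq:gd} against $\nu+\nu'$, and using \eqref{eq:track} and $\norm{b'-p}\leq1$, we obtain
\[
\sigma\Sigma\leq2\norm{m^{k_1+1}-m^{k_0}}+O(\epsilon H)\leq2+O\big(\epsilon(1+\Sigma)\big).
\]
For small $\bar\epsilon$ it follows that $\Sigma=O(1)$ and $H=O(1)$, uniformly in $k_1$.

Now \eqref{eq:track} gives $\norm{m^k-z^k}=O(\epsilon)$ for all $k\geq k_0$, and hence $\norm{\nabla g(m^k)}=O(\epsilon)$. As $h_k=O(1)$, \eqref{eq:gd} gives $\norm{\bm a^k}=O(\epsilon)$. Then \eqref{eq:tau} gives $h_k=O(\epsilon)$. Altogether $\norm{x_e^k-z^k}=O(\epsilon)$, which proves both claims.
\end{proof}

\subsection{The counterexample}

\begin{theorem}[Resolvent splittings without frugality]\label{th:nonfrugal}
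Consider a resolvent splitting in the sense of Definition~\ref{def:conv}, with any lifting and any number of resolvent calls, and let $j\in\{1,\ldots,n\}$. There is a convex function $f:\ell^2\to\R$ with a Lipschitz gradient and a minimizer such that, for $A_j=\nabla f$, $A_i=0$ $(i\neq j)$ and $\bm v^0=0$, no shadow sequence converges in norm.
\end{theorem}

\begin{proof}
\emph{Step 1: A polygon.} Use Section~\ref{sec:curve} with $\eta=1/2$. Put $\rho_0:=1$, $\rho_r:=\rho_{r-1}(\cos\Delta_r-\Delta_r^2)$ and $u_r:=\rho_rw_r$. By \eqref{eq:curve}, $(\rho_r)$ decreases strictly to some $\rho_\infty>0$, and
\[
u_l-u_{l-1}=\rho_{l-1}(\sin\Delta_l\,t_l-\Delta_l^2w_l).
\]
This vector has norm in $(0,1]$; let $\nu_l$ be its direction. For $r>l$ we have $\ip{t_l}{w_r}\geq0$ and $\ip{t_l}{w_l}=0$, so
\[
\ip{u_l-u_{l-1}}{u_r-u_l}\geq\rho_{l-1}\Delta_l^2\big(\rho_l-\rho_r\ip{w_l}{w_r}\big)\geq\rho_{l-1}\Delta_l^2(\rho_l-\rho_{l+1}).
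\]
Thus $\mu_l:=\inf_{r>l}\ip{\nu_l}{u_r-u_l}$ belongs to $(0,1]$. In particular, $\ip{\nu_l}{\nu_{l+1}}>0$. The numbers $\eta_r:=2^{-r-1}\min_{l\leq r}\mu_l$ decrease and satisfy $\sum_{r\geq l}\eta_r<\mu_l$.

\emph{Step 2: Induction.} Starting from $p_0:=0$, we define
\[
b_r:=p_{r-1}+u_r-u_{r-1},\qquad g_r(x):=\frac{\epsilon_r}2\ip{\nu_r}{b_r-x}_+^2,\qquad f_r:=g_1+\cdots+g_r.
\]
The positive weights $\epsilon_r$ will be nonincreasing, with $\epsilon_r\leq\min\{\bar\epsilon,\eta_{r+1}/c_1\}$. The run for $f_r$ from $\bm v^0=0$, called run $r$, stays in the finite-dimensional space $\spa\{\nu_1,\ldots,\nu_r\}$. If $f_r(b_r)=0$, it therefore has a limit $p_r$, and $f_r(p_r)=0$. We show that, whenever each weight is small enough in terms of the previous ones,
\begin{equation}\label{eq:induction}
f_r(b_r)=0\qquad\text{and}\qquad\norm{p_r-b_r}\leq\eta_r.
\end{equation}
For $r=1$ the first claim is clear. The second is Lemma~\ref{lem:segment} with $k_0=0$, $\epsilon'=0$, $\epsilon=\epsilon''=\epsilon_1$, $\nu=\nu'=\nu_1$ and $p=b=0$.

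Assume \eqref{eq:induction} up to $r$. In run $r$ we have $\bm a^k\to0$, so $\tau_k\to0$ and $m^k\to p_r$ by \eqref{eq:tau}. Choose $k_r\geq r$ such that $\norm{m^{k_r}-p_r}<\epsilon_r$, $\tau_{k_r}<\epsilon_r$, and all shadows at time $k_r$ lie within $2^{-r}$ of $p_r$. For differentiable convex functions $f$ and $\tilde f$, nonexpansiveness of the resolvent gives
\begin{equation}\label{eq:cont}
\norm{J_{\gamma\nabla\tilde f}(y)-J_{\gamma\nabla f}(y)}\leq\gamma\norm{\nabla(\tilde f-f)(J_{\gamma\nabla f}(y))}.
\end{equation}
So the two strict inequalities persist in run $r+1$ when $\epsilon_{r+1}$ is small.

Modify run $r+1$ by using $g_r+g_{r+1}$ instead of $f_{r+1}$ from time $k_r$ on. Since $g_r(p_r)=0$, Lemma~\ref{lem:segment} applies with $\epsilon=\epsilon_r$. From time $k_r$ on, the modified shadows thus stay within $\eta_{r+1}$ of the segment
\[
[p_r,b_{r+1}]=[u_r,u_{r+1}]+o_r,\qquad\text{where }o_i:=p_i-u_i.
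\]
Observe that $b_i=u_i+o_{i-1}$, and that $\norm{o_i-o_{i-1}}=\norm{p_i-b_i}\leq\eta_i$ for $i\leq r$. So every $x$ within $\eta_{r+1}$ of this segment satisfies
\[
\ip{\nu_l}{x-b_l}\geq\mu_l-\sum_{i=l}^{r+1}\eta_i>0\qquad\text{for }l<r.
\]
The discarded pieces $g_1,\ldots,g_{r-1}$ therefore vanish near these shadows, and the modified run is run $r+1$ itself. They also vanish at $b_{r+1}$. So do $g_{r+1}$ and $g_r$, the latter because $g_r(p_r)=0$ and $\ip{\nu_r}{\nu_{r+1}}>0$. Hence $f_{r+1}(b_{r+1})=0$, and Lemma~\ref{lem:segment} gives $\norm{p_{r+1}-b_{r+1}}\leq\eta_{r+1}$. This completes the induction.

\emph{Step 3: Conclusion.} The weights are summable and $\norm{b_r}\leq3$, so $f:=\sum_rg_r$ is finite and convex with a Lipschitz gradient. Moreover,
\[
\norm{\nabla(f-f_r)(x)}\leq(\norm x+3)\sum_{l>r}\epsilon_l.
\]
By \eqref{eq:cont}, there is $\omega_r>0$, depending only on $\epsilon_1,\ldots,\epsilon_r$ and $k_r$, such that $\sum_{l>r}\epsilon_l\leq\omega_r$ implies $\norm{x_e^{k_r}-p_r}\leq2^{1-r}$ in the run for $f$. We ensure this for every $r\geq1$ by also requiring $\epsilon_{r+1}\leq2^{-r-1}\min_{l\leq r}\omega_l$ during the induction.

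The sequence $(o_r)$ converges in norm to some $o$, and $(u_r)$ converges weakly to $0$. Hence $p_r=u_r+o_r$ converges weakly to $o$, while $\norm{p_r-o}\to\rho_\infty>0$. The halfspace $\{g_l=0\}$ contains $p_r$ for all $r\geq l$, so it contains $o$. Thus $f(o)=0$ and $o$ minimizes $f$. Finally, $(p_r)$ does not converge in norm, so no shadow sequence does.
\end{proof}

\section{Conclusions}\label{sec:6}

For subspaces, the results of \cite{ABCL} provide strong convergence together with a projection formula for the limit. For the stationary methods of Definition~\ref{def:conv}, we have found the following relation between these two properties.
\begin{itemize}
\item A frugal projection method can be strongly convergent only if such a formula holds on all polyhedral problems. Otherwise strong convergence already fails for the positive cone of $\ell^2$ and a subspace.
\item Among frugal projection methods, strong convergence requires lifting $n$, or $n-1$ when the anchor is fixed at the origin. Dykstra's algorithm attains both values.
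\item No resolvent splitting converges strongly on all convex problems, whatever its lifting and its number of resolvent calls.
\end{itemize}

Two questions remain open. We have not characterized the anchored methods that are strongly convergent, since Theorem~\ref{th:anchor}(ii) only covers runs with a bounded and asymptotically regular governing sequence. We also do not know whether a strongly convergent method must return $P_C(\bm\lambda^*\bm v^0)$ outside the three cases of Theorem~\ref{th:anchor}(i).

\end{document}
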